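# A 0.71-Approximation for Complete and Partial Allocation under the Latin Square Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Latin square allocation problem, $n$ items are given to $n$ agents over $n$ rounds. No agent may receive two items in one round or the same item twice, and no item may go to two agents in one round. Agents have nonnegative additive valuations on item–round pairs. For maximizing utilitarian social welfare, Kawase, Roy and Sanpui obtained the approximation ratio $1-1/\mathrm e$ for partial allocations and $(1-1/\mathrm e)/4\approx0.158$ for complete allocations. We give randomized polynomial-time algorithms with expected ratio $0.71$ in both settings. This also exceeds the ratio $0.669$ of Katz-Rogozhnikov and Sviridenko for planar three-index assignment. We round a vertex of the linear relaxation in two phases, and show that for large $n$ the outcome can be completed almost without loss. The constants in the running time are very large.

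## 1 Introduction

Timetables, job rotations and experimental designs often require that every participant use every resource exactly once, with no resource shared at any time. Such a schedule is a Latin square whose rows are items, whose columns are rounds and whose symbols are agents. When agents care about the round in which they receive an item, one wants a schedule of maximum total value.

Kawase, Roy and Sanpui [12] call this the *complete Umax Latin square allocation (LSA) problem*. In its *partial* version, cells may stay empty.

Completeness is a real restriction. Suppose that $3$ divides $n$, and place a Latin square of order $2n/3$ in a corner of an $n\times n$ array. By Ryser's theorem, every Latin square of order $n$ misses at least a quarter of these entries. An algorithm that is to lose nothing in the completion must therefore control which partial allocation it produces.

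### 1.1 Related Work

Gomes, Regis and Shmoys [7] obtained the ratio $1-1/\mathrm e$ for extending partial Latin squares by drawing an independent random matching for each symbol. Hajirasouliha et al. [8] improved this to $2/3-o(1)$ for the same unweighted problem.

Kawase et al. [12] use independent matchings for the partial LSA problem. For the complete problem they keep the best of four blocks and extend it, which gives $(1-1/\mathrm e)/4$.

In operations research, the problem is known as planar three-index assignment. Katz-Rogozhnikov and Sviridenko [11] went beyond independent rounding and reached $0.669$ for its packing form. The partial problem is also a case of weighted 3-set packing, for which Wang, Yu and Yu [15] recently obtained $2/3-\varepsilon$. We know of no published ratio above $0.669$ for either LSA problem.

Several of our tools have earlier sources.

- The sparsity of extreme points is a standard device in hypergraph matching [1].
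- Splitting the agents into two groups to beat $1-1/\mathrm e$, and fair contention resolution, come from Feige and Vondrák [5]. We implement the latter by exponential thinning, as in [13].
- Rounding matchings locally by repeated halving is known from distributed computing [6]. Cutting alternating paths to obtain concentration appears in [2].
- Our completion argument uses theorems of Haxell and Rödl [9] and Ryser [14]. Its last step is in the spirit of Cruse's embedding theorem [3].

### 1.2 Our Results

Throughout, valuations are nonnegative and additive. Our algorithms are randomized, and their ratios hold in expectation.

In Section 3.1, we give a $0.71$-approximation algorithm for the partial problem (Theorem 1). A random three quarters of the agents draw matchings independently. The others first move probability toward cells that are still free. With high probability for large $n$, the output is *dominated*: up to a small error, it has no more entries in any box than a fractional Latin square does.

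In Section 3.2, we prove that a dominated partial allocation of large order can be turned into a complete one, keeping each entry with probability close to one (Theorem 2). This yields our main result, a $0.71$-approximation algorithm for the complete problem (Theorem 3). For large $n$, the guarantee holds against the linear relaxation. Orders below an absolute constant are solved by enumeration.

## 2 Preliminaries

### 2.1 Model

Let $N=M=R=[n]$ be the agents, items and rounds. A *point* is a triple $e=(i,j,k)\in N\times M\times R$, and it has a value $v_e\in\mathbb Z_{\ge0}$. A *line* is a set of $n$ points obtained by fixing two coordinates. We identify the *cell* $c=(j,k)$ with the line $\{(i,c):i\in N\}$.

A *partial allocation* is a set $A$ of points that meets each line at most once. It is *complete* if $|A|=n^2$. Its utilitarian social welfare is $v(A)=\sum_{e\in A}v_e$.

Write $x(S)=\sum_{e\in S}x_e$ and $t^+=\max\{t,0\}$. The relaxation of the complete problem is
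$$\mathrm{LP}=\max\{v\cdot x:x\in\mathcal X\},\qquad \mathcal X=\{x\ge0:\ x(\ell)=1\text{ for every line }\ell\}.$$
A *packing* is a vector $x\ge0$ with $x(\ell)\le1$ for every line. Its restriction to one agent is a fractional matching between $M$ and $R$.

A *box* is a set $I\times J\times K$ with $I\subseteq N$, $J\subseteq M$ and $K\subseteq R$. A partial allocation $P$ is *$\eta$-dominated* if some $x\in\mathcal X$ satisfies
$$|P\cap B|\le x(B)+\eta n^2\qquad\text{for every box }B.$$

### 2.2 Known Results

We use Hall's theorem, König's edge coloring theorem, Szemerédi's regularity lemma, standard concentration inequalities (see [10]), and the following two results.

**Lemma 1 (Ryser [14]).** Let an $r\times s$ array with $r,s\le n$ be filled with symbols from $[n]$, without repetition in any row or column. It extends to a Latin square of order $n$ if and only if each symbol occurs at least $r+s-n$ times. An extension can be found in polynomial time.

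**Lemma 2 (Haxell and Rödl [9]; see also [16]).** Fix $\sigma>0$. Given a graph $G$ on a sufficiently large number $p$ of vertices, one can find at least $\nu^*(G)-\sigma p^2$ edge-disjoint triangles in polynomial time. Here $\nu^*(G)$ is the largest total of nonnegative weights on triangles that load each edge by at most one.

## 3 Approximation Algorithms for Utilitarian Social Welfare

We first construct a dominated partial allocation of high welfare, and then complete it.

### 3.1 Partial LSA

Put $\alpha=0.7101$ and $\gamma=27/512$. For $0<t<1$, define
$$q(t)=\min\{t/2,\ 1/2-t\}^+,\qquad \beta(t)=\min\{t/2,\ (13-27t)/24\}^+ .$$
The value $\beta(t)$ will bound the extra probability given to a point of mass $t$. We have
$$\beta(t)\le q(t)\le\tfrac34t(1-t),\qquad \beta(t)\exp\!\big(-\tfrac34(1-t)\big)\le q(t)\exp(-\tfrac12). \tag{1}$$
For $1/3\le t\le1/2$, the last inequality follows from $\beta(t)\le q(t)\big(1-\frac34(t-\frac13)\big)$. The other cases are immediate.

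The next lemma decides where in a line the extra probability may be taken from.

**Lemma 3.** Let $a_1,\dots,a_s\in(0,1/2]$ sum to one. Each index $r$ with $q(a_r)>0$ can be given a random two-element set $D_r\subseteq[s]\setminus\{r\}$ such that the *load* $\sum_rq(a_r)\Pr[p\in D_r]$ of each index $p$ is at most $a_p$.

*Proof.* Assume $a_1\ge a_2\ge\cdots$, and put $\rho=1-a_1-a_2$. If $\rho=0$, all the values $q(a_r)$ vanish.

Suppose $0<\rho\le a_2$. Indices $1$ and $2$ choose each other, together with an index $p\ge3$ drawn with probability $a_p/\rho$. All other indices choose $\{1,2\}$. Since $q(a_1)+q(a_2)\le\rho$, the load of $p\ge3$ is at most $a_p$. We also have $q(a_1)\le\rho/2\le a_2/2$ and $q(a_2)\le a_2/2$. So the loads of $1$ and $2$ are at most $a_2/2+\rho/2\le a_2$.

Suppose $\rho>a_2$. Replace $a_1$ by $\min\{a_1,(1-a_1)/2\}$ and call the new vector $a'$. Then $q(a_r)\le a'_r/2$ for all $r$, and no entry of $a'$ exceeds a third of its sum. Hence $a'=\sum_U\lambda_U\mathbf 1_U$ for three-element sets $U$ and coefficients $\lambda_U\ge0$. Index $r$ draws $U\ni r$ with probability $\lambda_U/a'_r$ and takes $D_r=U\setminus\{r\}$. The load of $p$ is at most $\sum_{U\ni p}\lambda_U=a'_p$. ∎

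#### The two-phase rounding

Fix a packing $x$ with all coordinates below one. From now on we consider only points in its support.

Every agent $a$ independently draws a matching $S_a\subseteq M\times R$ with $\Pr[c\in S_a]=x_{ac}$. For now, any such distributions will do. For each cell $c$, we add a *dummy* agent $a$ with $x_{ac}=1-x(c)$ and no other mass. It draws $\{c\}$ with probability $x_{ac}$ and the empty set otherwise.

Every agent, real or dummy, is independently labeled *early* with probability $3/4$ and *late* otherwise. An early agent $a$ *requests* the cells of $S_a$. A late real agent will request a new matching, whose marginals $y$ we now define.

**Pieces.** Let $\ell$ be a line whose agent coordinate is fixed to $i$. Each $f\in\ell$ has a *main piece* of size $\min\{x_f,1/2\}$. If $x_f>1/2$, it also has an *excess piece* of size $x_f-1/2$. Any slack $1-x(\ell)$ is split into two equal *slack pieces*. We apply Lemma 3 to the pieces of $\ell$.

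**Sources.** Each piece has *sources*, whose *rates* sum to $\ln2$. For the main piece of $f=(i,d)$, every agent $a\ne i$ is a source of rate
$$x_{ad}\min\{1,\ \ln2/(1-x_f)\}.$$
Every piece also has one *private* source, which carries the remaining rate. Thus excess and slack pieces have only a private source. The private rate of a main piece is $(x_f-1+\ln 2)^+\le(x_f-0.3)^+$.

**Trials.** For each point $e=(i,c)$ with $\beta(x_e)>0$, consider the following experiment. The algorithm does not perform it and uses only its probabilities.

1. For each agent $a\ne i$, put $S^e_a=S_a$ if $c\notin S_a$. Otherwise draw $S^e_a$ afresh from the law of $S_a$ conditioned on $c\notin S_a$.

2. Do the following on each of the two lines through $e$ other than the cell $c$. Draw the pair of pieces that Lemma 3 assigns to the main piece of $e$. Let $r(\pi,s)$ be the rate of source $s$ for piece $\pi$, and let $r_s$ be its sum over the pair. Each source $s$ draws a uniform time $t_s\in[0,1]$ and *offers* at most one piece, choosing $\pi$ with probability $r(\pi,s)\exp(-t_sr_s)$. An agent $a$ offers the main piece of $(i,d)$ only if $d\in S^e_a$. The earliest offer $(\pi,s)$, if there is one, is the *witness* on this line.

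3. Fail unless both lines have a witness. Use an independent coin to lower the overall probability of passing this step to exactly $1/2$. Then draw an agent $a^*\ne i$ with probability $x_{a^*c}/(1-x_e)$. Let $Q$ consist of $a^*$ and those sources of the two witnesses that are agents.

4. The trial *succeeds* if $i$ is late, all agents of $Q$ are early, no early agent requests $c$, and an independent coin with heads probability $(3/4)^{3-|Q|}$ shows heads.

Step 2 can be realized by thinning the events $d\in S^e_a$. Indeed, for cells $d\ne c$ in the row of $c$, these events are disjoint and have probability $x_{ad}/(1-x_{ac})\ge x_{ad}$. The same holds in the column of $c$.

On one line the sources act independently, and $s$ makes no offer before time $t$ with probability $\exp(-tr_s)$. Given the pair of pieces, we therefore have
$$\Pr[(\pi,s)\text{ is the witness}]=r(\pi,s)\int_0^14^{-t}\,dt=\frac38\cdot\frac{r(\pi,s)}{\ln2}. \tag{2}$$
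So each line has a witness with probability $3/4$, and both have one with probability at least $1/2$. This justifies step 3.

Steps 1–3 are independent of the labels and of the indicators $\mathbf 1[c\in S_a]$. Given any outcome that passes step 3, the probability $p_Q$ of success is
$$p_Q=\frac{27}{256}\prod_{a\in Q}(1-x_{ac})\prod_{a\notin Q\cup\{i\}}\big(1-\tfrac34x_{ac}\big)\le\frac{27}{256}\exp\!\big(-\tfrac34(1-x_e)\big).$$
By (1),
$$\beta(x_e)\,p_Q\le0.064\,q(x_e). \tag{3}$$

**The new marginals.** Let $\mathcal L$ denote the labels, and let $\mathcal D$ denote the labels together with the matchings of the early agents. Define
$$u_e=\beta(x_e)\Pr[e\text{ succeeds}\mid\mathcal D],\qquad d_f=\sum_e\beta(x_e)\Pr[e\text{ succeeds with a witness in a piece of }f\mid\mathcal D].$$
Thus $u_e$ is the mass that $e$ gains, and $d_f$ is the mass that $f$ gives up.

One more correction is needed for domination. If $i$ is late and exactly one early agent $a$ requests $c$, put
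$$b_e=\beta(x_e)\,\frac{\Pr[e\text{ succeeds and }a^*=a\mid\mathcal L]}{\Pr[a\text{ is the only early agent requesting }c\mid\mathcal L]}.$$
Otherwise put $b_e=0$. Points without a trial have $u_e=b_e=0$. For each point $e$ of a late agent, let
$$y_e=u_e+(x_e-d_e-b_e)^+. \tag{4}$$

**Lemma 4.** For each late real agent, $y$ is a fractional matching, and $\mathbb E[y_e\mid\mathcal L]\le x_e$ for all its points $e$.

*Proof.* Take a line $\ell$ of this agent. Split $u(\ell)$ according to the piece of the witness on $\ell$. The pairs in step 2 are independent of $\mathcal D$, so by Lemma 3 each piece is charged at most its size. The charge $d^\ell_f$ to the pieces of $f$ is thus at most $\min\{x_f,d_f\}$, and $y_f\le u_f+x_f-d^\ell_f$. Summing over $\ell$ bounds $y(\ell)$ by $x(\ell)$ plus the charge to the slack pieces. Hence $y(\ell)\le1$.

Let $p$ be the probability, given $\mathcal L$, that no early agent requests $c$. In the definition of $b_e$, the numerator is at most $p\,x_{ac}/(1-x_e)$ and the denominator equals $p\,x_{ac}/(1-x_{ac})$. So $b_e\le\beta(x_e)/(1-x_e)\le x_e$, which gives $y_e\le u_e+x_e-b_e$. Finally, $\mathbb E[b_e\mid\mathcal L]=\mathbb E[u_e\mid\mathcal L]$, because success requires $a^*$ to be early. ∎

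For $0<t<1$, define
$$\varphi(t)=-\ln(1-t)+\gamma\beta(t)\Big(\frac1{1-t}-\frac3{32}\Big),\qquad\kappa(t)=0.07\,t\,(t-0.3)^+ .$$

**Lemma 5.** Suppose that, given $\mathcal D$, the late real agents independently request matchings with marginals $y$. Let $T$ be a set of points in one cell $c$, and put $m=x(T)$ and $\Pi=\prod_{e\in T}(1-x_e)$. The probability $C(T)$ that some point of $T$ is requested satisfies
$$C(T)\ge1-\Pi-0.048\,m-0.02\Big(m^2-\sum_{e\in T}x_e^2\Big) \tag{5}$$
and
$$C(T)\ge1-\exp\Big(-\sum_{e\in T}\varphi(x_e)\Big)-\sum_{e\in T}\kappa(x_e)-0.12(1-m). \tag{6}$$

*Proof.* We say that an agent $a$ is in $T$ if $(a,c)\in T$. Let $Z$ indicate that no early agent in $T$ requests $c$, and let $T'\subseteq T$ be the points of late agents. Then
$$1-C(T)=\mathbb E\Big[Z\prod_{f\in T'}(1-y_f)\Big],\qquad \Pi=\mathbb E\Big[Z\prod_{f\in T'}(1-x_f)\Big].$$
By (4), $\prod_{T'}(1-y_f)\le\prod_{T'}(1-x_f-u_f)+\sum_{T'}(d_f+b_f)$. Put $H_e=\prod_{f\in T'\setminus\{e\}}(1-x_f-\beta(x_f)/2)$. Then
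$$\prod_{T'}(1-x_f)-\prod_{T'}(1-x_f-u_f)=\sum_{e\in T'}u_e\int_0^1\prod_{f\in T'\setminus\{e\}}(1-x_f-su_f)\,ds\ \ge\ \sum_{e\in T'}u_eH_e,$$
because the integrand is convex in $s$ and $u_f\le\beta(x_f)$. Moreover $Zu_e=u_e$, and $u,d,b$ vanish on early agents. We obtain
$$C(T)\ge1-\Pi+\sum_{e\in T}\big(\mathbb E[u_eH_e]-\mathbb E[Zb_e]-\mathbb E[Zd_e]\big). \tag{7}$$

*The term $\mathbb E[Zd_f]$.* Suppose that a trial succeeds with witness $(\pi,a)$, where $\pi$ is the main piece of $f\in T$ and $a$ is an agent. Then $a$ is early and its matching was not redrawn in step 1, so $a$ requests $c$. If $a$ is in $T$, this forces $Z=0$.

Consider a piece of $f$ whose load is at most $\lambda$ on each of the two lines of its agent through $f$. Let $r$ be the total rate of its sources that are not agents in $T$. By (2) and (3), this piece contributes at most
$$2\cdot\tfrac38\cdot0.064\,\lambda r/\ln2=0.048\,\lambda r/\ln2\le0.0693\,\lambda r$$
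to $\mathbb E[Zd_f]$. Since $r\le\ln2$, we get $\mathbb E[Zd_f]\le0.048\,x_f$.

For the main piece we also have $r\le1-m+(x_f-0.3)^+$. This gives
$$\mathbb E[Zd_f]\le0.0693\,x_f(1-m)+\kappa(x_f). \tag{8}$$
For $x_f\le1/2$, this is immediate. For $x_f>1/2$, the other points of a line put load at most $(1-x_f)/2\le1/4$ on the main piece, and at most $x_f-1/2$ on the excess piece. Then (8) follows from $(t-\frac14)(t-0.3)\ge0.7(t-\frac12)$, which holds for all real $t$.

*The term $\mathbb E[Zb_e]$.* By the definition of $b_e$, together with (3) and (1),
$$\mathbb E[Zb_e]=\beta(x_e)\Pr[e\text{ succeeds},\ a^*\text{ is not in }T]\le0.032\,q(x_e)\frac{1-m}{1-x_e}\le0.024\,x_e(1-m). \tag{9}$$
Also $\mathbb E[Zb_e]\le\mathbb E[u_e]\le0.016\,x_e$, and $1-H_e\le\frac54(m-x_e)$. Hence
$$\mathbb E[u_eH_e]-\mathbb E[Zb_e]\ge-0.02\,x_e(m-x_e).$$
With (7) and $\mathbb E[Zd_e]\le0.048\,x_e$, this proves (5).

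*The term $\mathbb E[u_eH_e]$.* Condition on steps 1–3 and compute as for $p_Q$, now with the weight $H_e$. An agent outside $Q$ whose point $f$ lies in $T\setminus\{e\}$ contributes the factor $1-x_f-\beta(x_f)/8$. Any other agent $a\neq i$ contributes at least $1-x_{ac}$. The product of $1-x_{ac}$ over the agents outside $T$ is at least $m$. Using (1), we get
$$\mathbb E[u_eH_e]\ge\gamma\beta(x_e)\,m\prod_{f\in T\setminus\{e\}}\Big(1-x_f-\frac{\beta(x_f)}8\Big)\ge m\Pi\,\gamma\beta(x_e)\Big(\frac1{1-x_e}-\frac3{32}\Big).$$
Write the sum of the right-hand sides as $m\Pi\Gamma$. Then $\Pi\Gamma\le\gamma/2<0.0264$, and $\Pi(1-\Gamma)\le\exp(-\sum_T\varphi(x_e))$. Substituting these bounds, (8) and (9) into (7) proves (6), since $0.0693+0.024+0.0264<0.12$. ∎

These bounds do not give $C(T)\ge\alpha x(T)$ on every line. They give it up to a correction whose sum over all lines will be nonnegative. Let
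$$h(t)=0.36\min\{t,0.14\}\le0.0504 .$$

**Lemma 6.** In the setting of Lemma 5, every nonempty $T$ satisfies
$$C(T)\ge\alpha\,x(T)+\max_{e\in T}h(x_e)-\frac13\sum_{e\in T}h(x_e).$$

*Proof.* Put $w(t)=-\ln(1-t)/t=\sum_{k\ge0}t^k/(k+1)$ and $F=\exp(-w)$. Let $\widetilde F(t)=\exp(-\varphi(t)/t)\le F(t)$ and $J(t)=(h(t)/3-\kappa(t))/t$. We first prove, for $0<t<1$, that
$$1-\widetilde F(t)+J(t)\ge0.7605 \tag{10}$$
and
$$1-F(t)^{2/3}+\tfrac23J(t)\ge0.5665. \tag{11}$$

The coefficient of $t^k$ in $(w')^2$ is a sum of $k+1$ terms, each at most $(k+2)/(k+3)$. In $w''$ it equals $(k+1)(k+2)/(k+3)$. So $(w')^2\le w''$, and $F$ is concave. Write $\widetilde F=F\exp(-G)$. We prove (10) on three ranges, using $at+b/t\ge2\sqrt{ab}$.

*Range $t\le0.14$.* Here $G=\frac\gamma2\big(\frac1{1-t}-\frac3{32}\big)$ and $J=0.12$. We have $\widetilde F\le\exp(-1-29\gamma/64)<0.3592$, which suffices.

*Range $0.14\le t\le1/3$.* The formula for $G$ is unchanged, and $w'<0.86$, $0<G'<0.06$ and $G''\ge2G'$. Hence $(w'+G')^2\le w''+G''$, so $\widetilde F$ is concave. We have $\widetilde F(1/4)=0.30623\ldots$ and $\widetilde F'(1/4)=-0.23803\ldots$, and the tangent gives $\widetilde F\le0.36575-0.238t$. For $t\le0.3$, the left side of (10) is at least
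$$0.63425+0.238t+0.0168/t>0.7607.$$
For $t\ge0.3$, it is at least $0.65525+0.168t+0.0168/t>0.761$.

*Range $t\ge1/3$.* The tangent at $0.4$ gives $F\le0.3875-0.2716t$. The function $F(t)/(1-t)=\exp\big(-1+\sum_{k\ge1}\frac{t^k}{k(k+1)}\big)$ increases, so it is at least $4/9$. Also $\frac{15}{16}\gamma\frac{\beta(t)}{t(1-t)}\le G\le0.04$. Therefore
$$F-\widetilde F\ge0.98\,FG\ge0.0215\,\frac{\beta(t)}t\ge0.0215\Big(\frac{13}{24t}-\frac98\Big).$$
The left side of (10) is then at least $0.6093+0.2016t+0.02844/t>0.7607$.

For (11), the tangent at zero gives $F\le(1-t/2)/\mathrm e$. Hence $1-F^{2/3}\ge0.48658+0.171t$, and it suffices to show $0.171t+\frac23J\ge0.08$. This is clear for $t\le0.14$. On $[0.14,0.3]$, the expression equals $0.171t+0.0112/t>0.087$. For $t\ge0.3$, it is at least $0.124t+0.0112/t+0.014>0.088$.

Now let $m=x(T)$ and suppose $m\ge2/3$. For fixed $t$, the function
$$\mu\mapsto1-\widetilde F(t)^\mu+\mu J(t)-\alpha\mu-0.12(1-\mu)$$
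is concave. By (10) and (11), it is at least $0.0504$ at $\mu=1$ and at $\mu=2/3$, hence also at $\mu=m$. Average this over $t=x_e$ with weights $x_e/m$. Jensen's inequality gives
$$\exp\Big(-\sum_T\varphi(x_e)\Big)\le\sum_T\frac{x_e}m\widetilde F(x_e)^m,$$
and the lemma follows from (6).

Suppose instead that $m<2/3$. Let $z$ be the mass of a largest point of $T$, and let $T_0$ consist of the other points. Put $m_\lambda=z+\lambda x(T_0)$ and
$$g(\lambda)=1-(1-z)\prod_{T_0}(1-x_e)^\lambda-\frac23h(z)+\frac\lambda3\sum_{T_0}h(x_e)-0.7581\,m_\lambda-0.02(m_\lambda^2-z^2).$$
By (5), it suffices to show $g(1)\ge0$. We have $g(0)=0.2419z-\frac23h(z)\ge0$, which settles the case $T_0=\emptyset$. Otherwise choose $\lambda>1$ with $m_\lambda=2/3$. Jensen's inequality and (11) give
$$g(\lambda)\ge0.5665-0.0504-0.7581\cdot\tfrac23-0.02\cdot\tfrac49>0.$$
Since $g$ is concave, $g(1)\ge0$. ∎

To obtain domination, we draw the matchings by a local rule.

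**Lemma 7.** Fix $\Delta$ and $\theta\in(0,1)$. Given a fractional matching $y$ in a bipartite graph of maximum degree at most $\Delta$, one can draw in polynomial time a matching that contains each edge $e$ with probability $(y_e-\theta)^+$. The rule uses one independent random variable per edge. Whether $e$ is drawn depends only on the input and the variables within distance $O_{\Delta,\theta}(1)$ of $e$.

*Proof.* Choose $L=2^s\ge2/\theta$ and put $\xi=\theta/(4s)$. Choose $\Lambda$ with $2(1-\xi)^{\Lambda/2}\le\xi$. Replace each edge $e$ by $\lfloor Ly_e\rfloor$ parallel copies, so that all degrees are at most $L$. Repeat the following $s$ times.

1. At each vertex, pair up the incident copies in a fixed order, leaving at most one unpaired. This splits the copies into open trails and closed trails of even length.
2. Delete each copy independently with probability $\xi$, and discard every remaining trail longer than $\Lambda$.
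3. In each other trail, keep one of its two alternating classes, chosen by a fair coin attached to its first copy.

One repetition halves the bound on the degrees, so the result is a matching. Each copy survives a repetition with conditional probability between $(1-2\xi)/2$ and $1/2$. Hence $e$ is drawn with probability in $[y_e-\theta,y_e]$. This probability can be computed from a bounded neighborhood of $e$, and a final coin lowers it to $(y_e-\theta)^+$. ∎

Set $\delta=10^{-5}$, $\Delta=12\delta^{-3}$ and $\theta=\delta/\Delta$.

> **Algorithm 1: Computing a dominated partial allocation**
>
> 1. Compute a vertex $x^*$ of $\mathcal X$ with $v\cdot x^*=\mathrm{LP}$.
> 2. Round each $(1-\delta)x^*_e$ independently to a neighboring multiple $X_e$ of $1/\Delta$, preserving its mean. Obtain $x'$ from $X$ by setting to zero every point that lies on a line $\ell$ with $X(\ell)>1$. Put $x=(x'-\theta)^+$.
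> 3. Choose uniformly which of the three coordinates plays the role of the agents.
> 4. Draw the labels. Draw the matchings of the early agents, applying Lemma 7 to $x'$ for real agents.
> 5. Compute $y$ from (4). The late real agents request matchings drawn from $y$ by Lemma 7.
> 6. In each cell, keep a requested point of maximum value, ignoring dummy agents. Return the set $P$ of kept points.

**Theorem 1.** Algorithm 1 runs in polynomial time and returns a partial allocation with $\mathbb E[v(P)]\ge0.71006\cdot\mathrm{LP}$. For each fixed $\eta>0$, the output is $\eta$-dominated with probability $1-\exp(-\Omega(n^2))$ as $n\to\infty$. Consequently, the partial Umax LSA problem has a randomized polynomial-time algorithm with expected ratio $0.71$.

*Proof.* Every agent requests a matching and each cell keeps at most one point, so $P$ is a partial allocation.

Each line contains at most $\Delta$ points of the support of $x'$. So each trial involves only a bounded neighborhood of its point, and $y$ can be computed by local enumeration. Steps 4 and 5 use only finitely many real constants, independent of the instance, and their coins can be simulated with negligible error.

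*Welfare.* Given $X_e$, the sum of $X$ on a line through $e$ has mean at most $1-\delta/2$ and variance at most $1/\Delta$. By Chebyshev's inequality, $e$ lies on an overloaded line with conditional probability at most $12/(\Delta\delta^2)=\delta$. Hence $\mathbb E[v\cdot x']\ge(1-2\delta)\mathrm{LP}$.

Fix $x'$, and note that $x\ge(1-\delta)x'$. Since $x^*$ is a vertex, the constraint columns of its support are linearly independent. Thus any set of support points meets at least as many lines as it has points. By Hall's theorem, the support points can be assigned to distinct lines containing them. In particular, there are at most $3n^2$ of them. For every subset $S$ of the support of $x$, this assignment gives
$$\sum_\ell\max_{e\in S\cap\ell}h(x_e)\ \ge\ \sum_{e\in S}h(x_e)=\frac13\sum_\ell\sum_{e\in S\cap\ell}h(x_e), \tag{12}$$
where an empty maximum is zero.

Suppose first that the late agents use the marginals $y$ exactly. Let $S_\tau$ be the set of support points of $x$ with value greater than $\tau$. Each line is a cell for exactly one choice in step 3. Lemma 6 and (12) show that the expected welfare is
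$$\frac13\int_0^\infty\sum_\ell C(S_\tau\cap\ell)\,d\tau\ \ge\ \alpha\int_0^\infty x(S_\tau)\,d\tau=\alpha\,v\cdot x .$$
Replacing $y$ by $(y-\theta)^+$ lowers each $C(T)$ by at most $\theta|T|\le\delta x'(T)$. Therefore
$$\mathbb E[v(P)]\ge(\alpha-2\delta)(1-2\delta)\mathrm{LP}\ge0.71006\cdot\mathrm{LP}.$$

*Domination.* There are at most $8^n$ boxes. By Hoeffding's inequality, with probability $1-\exp(-\Omega(n^2))$, every box $B$ has $X(B)\le x^*(B)+\eta n^2/2$.

Condition on $X$, on the choice in step 3 and on the labels. Let $W\supseteq P$ be the set of requested points. Lemma 4 gives $\mathbb E|W\cap B|\le x(B)\le X(B)$.

The set $W$ is a function of $O(n^2)$ independent variables: those of Lemma 7 and those of the dummy agents. Both the sampling rule and (4) are local in a structure of bounded degree. Changing one variable therefore changes $O(1)$ points of $W$. By McDiarmid's bounded differences inequality, with probability $1-\exp(-\Omega(n^2))$, every box has $|W\cap B|\le X(B)+\eta n^2/2$.

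*The partial problem.* Pad the instance to order $2n$ with zero values. Every partial Latin square of order $n$ extends to a Latin square of order $2n$ [4]. So the padded relaxation has value at least the partial optimum. Run Algorithm 1 on it and restrict the output to $[n]^3$. ∎

### 3.2 Complete LSA

Regard $N$, $M$ and $R$ as the three vertex classes of $K_{n,n,n}$. A partial allocation is then a set of edge-disjoint triangles. Call an edge *free* if none of these triangles covers it. We first show that a dominated allocation leaves room to fill almost all cells.

**Lemma 8.** For every $\sigma>0$ there is $\eta>0$ such that, for all large $n$, any $\eta$-dominated partial allocation $P$ can be extended in polynomial time to a partial allocation with at least $(1-\sigma)n^2$ points.

*Proof.* Let $G$ be the graph of free edges, and let $x\in\mathcal X$ witness the domination. Choose constants $\xi\ll d\ll\sigma$. By Lemma 2, it suffices to prove
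$$\nu^*(G)\ge n^2-|P|-O(d)n^2 .$$

The regularity lemma splits each vertex class into $k\le k_0(\xi)$ clusters of almost equal size, such that at most $\xi k^2$ pairs of clusters are not $\xi$-regular in $G$. Take $\eta=d^2/(4k_0^3)$. For each box $B$ formed by three clusters, put
$$z_B=x(B)+\eta n^2-|P\cap B|\ge0 .$$
These numbers sum to at least $n^2-|P|$.

Let $I,J$ be clusters in different classes, joined by $e(I,J)$ free edges. Every line of $x$ sums to one, so
$$\sum_{B\text{ using }I,J}z_B=e(I,J)+k\eta n^2\le e(I,J)+d^2|I||J|. \tag{13}$$
Discard each box that uses an irregular pair or a pair of density below $d$. By (13), this loses $O(d)n^2$ from the sum of the $z_B$.

For a remaining box $B$, let $t_B$ be the product of its three cluster sizes and its three densities. In a regular triple, all but an $O(\xi/d)$ fraction of the edges of a pair $I,J$ lie in $(1\pm O(\xi/d^2))\,t_B/e(I,J)$ triangles of the triple. Remove the triangles that use an exceptional edge. For small $\xi$, at least $(1-d)t_B$ triangles remain. For each of the three pairs $I,J$, every edge of the pair lies in at most $(1+d)t_B/e(I,J)$ of them.

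Give each of these triangles the weight $z_B/((1+d)^2t_B)$. By (13), an edge between $I$ and $J$ has load at most
$$\frac{e(I,J)+d^2|I||J|}{(1+d)\,e(I,J)}\le1 .$$
The total weight is at least $n^2-|P|-O(d)n^2$. ∎

The remaining cells can be filled at a small cost to each entry.

**Lemma 9.** For every $\varepsilon\in(0,1/4)$ there is $\sigma>0$ such that the following holds for all large $n$. Given a partial allocation $Q$ with at least $(1-\sigma)n^2$ points, a randomized polynomial-time algorithm returns a complete allocation that contains each point of $Q$ with probability at least $1-4\varepsilon$.

*Proof.* Put $\rho=\varepsilon^2/8$ and $\sigma=\rho^4/7$. Call a vertex *deficient* if it lies in fewer than $(1-\rho)n$ triangles of $Q$. There are at most $3\sigma n/\rho$ such vertices.

*Repairing deficient vertices.* Delete each triangle independently with probability $\rho$. By Chernoff bounds, the following hold with probability $1-o(1)$.

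- Every vertex that is not deficient still lies in at least $(1-3\rho)n$ triangles.
- Any two sets of at least $\rho n$ vertices from different classes are joined by at least $\rho^3n^2/2$ free edges.

For the second statement, the edges between two given classes are free independently, each with probability at least $\rho$. There are only $O(4^n)$ pairs of sets.

Suppose that a deficient vertex lies in fewer than $(1-\rho)n$ current triangles. Then it has more than $\rho n$ free edges to each other class. We add a triangle through it, using a free edge between these two neighborhoods, and repeat. At most $3\sigma n^2/\rho<\rho^3n^2/2$ triangles are added in total, so such an edge always exists. Afterwards, every vertex lies in at least $(1-3\rho)n$ triangles.

*Filling a rectangle.* Mark each vertex independently with probability $\varepsilon$, and delete all triangles with a marked vertex. Let $M'$ and $R'$ be the unmarked items and rounds, and let $s$ be the number of marked agents. Each count below is a sum of independent indicators. So with probability $1-o(1)$, the following hold up to errors $o(n)$.

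- We have $|M'|=|R'|=(1-\varepsilon)n$ and $s=\varepsilon n$.
- Each unmarked agent occupies at least $(1-3\rho)(1-\varepsilon)^2n$ cells of $M'\times R'$.
- Each row and column of $M'\times R'$ has between $\varepsilon(1-\varepsilon)n$ and $(\varepsilon(1-\varepsilon)+3\rho)n$ empty cells.

Since $3\rho<\varepsilon^2$, the bipartite graph of empty cells of $M'\times R'$ has maximum degree below $s$. Color its edges properly with $s$ colors. Exchange colors along alternating paths until the sizes of the color classes differ by at most one. Then assign one class to each marked agent. Every class has at least $(1-\varepsilon)^2n-o(n)$ cells.

The rectangle $M'\times R'$ is now full. Every agent occurs in it at least $(1-2\varepsilon+5\varepsilon^2/8)n-o(n)$ times, which exceeds $|M'|+|R'|-n=(1-2\varepsilon)n+o(n)$. Lemma 1 completes it.

If any step fails, return an arbitrary Latin square. Each point of $Q$ survives with probability at least $(1-\rho)(1-\varepsilon)^3-o(1)\ge1-4\varepsilon$. ∎

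Lemmas 8 and 9 together give the following theorem.

**Theorem 2.** For every fixed $\varepsilon>0$ there are $\eta>0$, $n_0$ and a randomized polynomial-time algorithm with the following property. Given an $\eta$-dominated partial allocation $P$ of order $n\ge n_0$, it returns a complete allocation that contains each point of $P$ with probability at least $1-\varepsilon$.

> **Algorithm 2: Computing a complete allocation**
>
> 1. If $n$ is below a sufficiently large absolute constant, return an optimal Latin square by enumeration.
> 2. Compute $P$ by Algorithm 1.
> 3. Apply the algorithm of Theorem 2 to $P$ with $\varepsilon=10^{-5}$, and return its output. If it fails, return an arbitrary Latin square.

**Theorem 3.** Algorithm 2 runs in polynomial time and always returns a complete allocation. Its expected utilitarian social welfare is at least $0.71$ times the optimum of the complete Umax LSA problem. For all sufficiently large $n$, it is at least $0.71\cdot\mathrm{LP}$.

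*Proof.* We may assume that $n$ is large. Every point lies in some Latin square, so $v_e\le\mathrm{LP}$ and $v(P)\le n^2\,\mathrm{LP}$. Take $\eta$ from Theorem 2. By Theorem 1, the outcomes in which $P$ is not $\eta$-dominated contribute only $o(1)\cdot\mathrm{LP}$ to $\mathbb E[v(P)]$. The expected welfare of the output is therefore at least
$$(1-10^{-5})\,(0.71006-o(1))\,\mathrm{LP}\ge0.71\cdot\mathrm{LP}. \qquad∎$$

## 4 Concluding Remarks and Future Work

We obtained the expected ratio $0.71$ for both partial and complete allocations. Theorem 2 does not depend on how the partial allocation is produced. Any better rounding whose output is $\eta$-dominated for every fixed $\eta>0$ and all large $n$ would carry over to the complete problem with an arbitrarily small loss.

We do not expect $0.71$ to be optimal, since the late agents use only a small part of the capacity released by occupied cells. The algorithms are also impractical, because of the local enumeration and the regularity lemma. It would be useful to have a completion procedure with moderate constants. Another open question is whether the partial and complete problems have the same approximation threshold.
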